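# The Complexity of Distributionally Robust Optimization over MMD Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust optimization (DRO) scores a decision by its largest expected loss over a ball of distributions around the data. When the ball is defined by the maximum mean discrepancy (MMD), this worst-case risk is usually relaxed or computed on a grid, and it has been unclear whether an efficient method exists. We answer this question for the Gaussian kernel. For a class of losses that contains the standard losses of linear predictors on a box, we approximate the worst-case risk at radius $\rho$ to accuracy $\eta$ in time $2^{\tilde O(1/(\eta\rho^2))}$ times a fixed polynomial in the sample size and the dimension. Under the Exponential Time Hypothesis, the powers of both $\eta$ and $\rho$ are optimal. The problem is NP-hard even for the worst-case mean of one coordinate. For the worst-case probability of a polytope, it is NP-hard at constant accuracy and radius, with a single data point.

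## 1 Introduction

Distributionally robust optimization (DRO) is an approach to learning and decision making when the data describe the deployment distribution only approximately. The learner surrounds the empirical distribution with an *ambiguity set* and minimizes the largest expected loss over this set. The approach is used for supervised learning under distribution shift, stochastic programming and chance-constrained control.

An ambiguity set should contain the true distribution, and its worst case should be computable. Wasserstein balls do well on the second count, since the worst-case risk of many losses is the value of a linear program (Mohajerin Esfahani and Kuhn, 2018). However, the radius needed to cover the truth suffers from the curse of dimensionality. Balls in the *maximum mean discrepancy* (MMD) cover the truth at radius $O(n^{-1/2})$ in every dimension (Gretton et al., 2012), which is a main reason to use them. Their worst-case risk is the value of a convex program over measures, and existing methods relax this program or restrict it to finitely many points. To our knowledge, neither an approximation scheme with polynomial dependence on the dimension nor a hardness result was known.

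In this paper, we determine the complexity of the problem for the Gaussian kernel. It is governed by the single parameter
$$\Lambda=\frac{1}{\eta\rho^2},$$
where $\rho$ is the radius and $\eta$ the accuracy. Up to lower-order factors in the exponent, time exponential in $\Lambda$ is both sufficient and necessary, while the dimension and the sample size enter polynomially. Table 1 summarizes the results.

| **Loss** | **Wasserstein ball** | **MMD ball (this paper)** |
|---|---|---|
| Indicator of a box | linear program | $2^{\Lambda^{1\pm o(1)}}$; NP-hard for constant $\eta$ and $\rho\asymp n^{-1/2}$ |
| Linear function | linear program | $2^{(1/\eta)^{1\pm o(1)}}$ for constant $\rho$; NP-hard |
| Indicator of a polytope | linear program | NP-hard for constant $\eta,\rho$ and $n=1$ |

*Table 1: Cost of computing the worst-case risk on a box, with polynomial factors omitted. The exponential lower bounds assume the Exponential Time Hypothesis. The Wasserstein column is for the $\ell_1$ transport cost.*

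### 1.1 Related Work

Kuhn et al. (2024) survey DRO. Staib and Jegelka (2019) studied MMD balls and proposed two surrogates for the worst-case risk. One drops the requirement that the adversary plays a probability measure, which gives an upper bound in terms of the Hilbert norm of the loss. The other restricts the adversary to the sample points. Zhu et al. (2021) derived an exact dual, which has one constraint for each point of the domain, and solved it by sampling constraints. MMD balls have since been applied to chance constraints (Nemmour et al., 2022) and related to contamination robustness (Dellaporta et al., 2026). We study the unrelaxed problem, where a grid on the domain has size exponential in the dimension.

Hardness is known for ambiguity sets given by moment constraints (Bertsimas and Popescu, 2005; see also Pitowsky, 1991). There, it can be hard to decide whether any distribution has the prescribed moments. An MMD ball always contains its center, and its constraint couples moments of all orders, so these reductions do not apply directly. Our result for polytopes builds on the idea that maximizing a norm over a parallelotope is hard (Bodlaender et al., 1990).

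Our algorithm combines three established techniques. The first is the Frank–Wolfe method over measures with an inexact oracle (Bach et al., 2012; Jaggi, 2013). The second is enumeration of a dominant eigenspace (e.g., Arora et al., 2010), and the third is trimming of a dynamic program (Ibarra and Kim, 1975). The closest work on our oracle problem is by Lee et al. (2021) and Luo et al. (2023), who approximate the mode of a kernel density estimate by dimension reduction. They treat nonnegative weights without constraints, whereas we need signed weights, a box constraint and an added loss.

**Contributions** We give a deterministic approximation scheme for MMD-DRO that is polynomial in the dimension. We prove a lower bound that matches it in both the radius and the accuracy. We also show that linear losses are already hard, and that the scheme cannot be extended from boxes to polytopes unless $\mathrm P=\mathrm{NP}$.

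## 2 Problem Statement

We are given a domain $\mathcal Z\subset\mathbb R^d$, a loss $\ell:\mathcal Z\to[0,1]$, and points $z_1,\dots,z_n\in\mathcal Z$ with empirical distribution $P$. We are also given a radius $\rho\in(0,1]$ and an accuracy $\eta\in(0,1/2]$. All numerical inputs are rational, and $N$ denotes the total bit length of the input.

**Maximum Mean Discrepancy (MMD).** Let $k(z,z')=\exp(-\|z-z'\|^2/2)$, and let $\mathcal H$ be its reproducing kernel Hilbert space (RKHS). Other lengthscales, one for each coordinate, are obtained by rescaling. The mean embedding $\mu_Q=\mathbb E_{z\sim Q}\,k(z,\cdot)$ satisfies $\langle\mu_Q,f\rangle=\mathbb E_Qf$ for $f\in\mathcal H$, and
$$\mathrm{MMD}(Q,Q')=\|\mu_Q-\mu_{Q'}\|_{\mathcal H}\le\sqrt2 .$$

**Optimization objective.** The task is to approximate the *worst-case risk*
$$W=\sup\{\mathbb E_Q\,\ell:\ Q\text{ is a distribution on }\mathcal Z,\ \mathrm{MMD}(Q,P)\le\rho\}\tag{1}$$
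to additive error $\eta$. We call the distributions in (1) *feasible*.

**Losses.** A *box* is a product of closed bounded intervals, some of which may be single points. A *box-ridge loss* is specified by boxes $B_1,\dots,B_J$, vectors $a_j$ and nondecreasing functions $\varphi_j:\mathbb R\to[0,1]$, through
$$\mathcal Z=\bigcup_jB_j,\qquad \ell(z)=\max_{j:\,z\in B_j}\varphi_j(\langle a_j,z\rangle).$$
We assume that each $\varphi_j$ can be evaluated to a prescribed precision in polynomial time. No continuity is required.

After normalization, this class contains the zero-one, hinge and logistic losses of a linear classifier, with one box per label. It contains the absolute, squared and quantile losses of a linear regressor, with two pieces each. It also contains maxima of affine functions and indicators of unions of boxes.

**Complexity assumptions.** The Exponential Time Hypothesis (ETH) states that, for some $c>0$, 3-SAT on $v$ variables cannot be decided in time $O(2^{cv})$ (Impagliazzo et al., 2001). We call a promise problem with $n$ sample points *hard* if it is NP-hard and if, under ETH, it has no algorithm with running time $2^{O(n^{1-\zeta})}N^{O(1)}$ for any $\zeta>0$.

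Our reductions start from a standard consequence of nearly linear-size PCPs (Dinur, 2007) and gap-preserving reductions (Papadimitriou and Yannakakis, 1991); see also Fotakis et al. (2016).

**Lemma 1.** *There are constants $\Delta_0\in\mathbb N$ and $\gamma_0>0$ with the following property. Given a graph $(V,E)$ of maximum degree at most $\Delta_0$ and an integer $0\le c_*\le|E|$, it is NP-hard to distinguish $\mathrm{maxcut}\ge c_*$ (YES) from $\mathrm{maxcut}\le c_*-\gamma_0|V|$ (NO). Under ETH, this cannot be done in time $2^{O(|V|^{1-\zeta})}$ for any $\zeta>0$.*

## 3 The Complexity of MMD-DRO

We begin with an algorithm for all box-ridge losses. We then prove a matching lower bound for worst-case probabilities of boxes, and continue with linear losses. The last subsection treats polytopes.

### 3.1 General Algorithm

We replace the constraint in (1) by a smooth penalty. Define
$$\sigma(Q)=\frac{\mathrm{MMD}(Q,P)^2}{\rho^2},\qquad \psi(s)=\max_{0\le\lambda\le1}\Big\{\lambda(s-1)-\frac{\eta\lambda^2}{4}\Big\}.$$
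Algorithm 1 runs the Frank–Wolfe method on $\mathbb E_Q\ell-\psi(\sigma(Q))$. It then restores feasibility by mixing with $P$.

> **Algorithm 1** Worst-case distribution in an MMD ball
>
> Set $\varepsilon=\eta\rho^2/1600$, $\ \omega=\eta^2\rho^4/144$, $\ T=\lceil\omega^{-1}\ln(8/\eta)\rceil$ and $Q_0=P$.
>
> **For** $t=0,\dots,T-1$:
> 1. Form $g_t=\frac12\psi'(\sigma(Q_t))\,(\mu_P-\mu_{Q_t})$.
> 2. For each piece $j$, compute the list of Lemma 3 for $(B_j,a_j,g_t,\varepsilon)$.
> 3. Let $\hat z_t$ maximize $G_t=\ell+4\rho^{-2}g_t$ over all listed points.
> 4. Set $Q_{t+1}=(1-\omega)Q_t+\omega\,\delta_{\hat z_t}$.
>
> Choose a rational $\bar\sigma$ with $0\le\bar\sigma-\max\{1,\sigma(Q_T)\}\le\eta/4$.
>
> **Return** $\hat Q=\bar\sigma^{-1}Q_T+(1-\bar\sigma^{-1})P$.

**Theorem 2.** *For every box-ridge loss, Algorithm 1 returns a finitely supported feasible distribution $\hat Q$ with $\mathbb E_{\hat Q}\ell\ge W-\eta$. It is deterministic and runs in time*
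$$2^{O(\Lambda\log^3\Lambda)}\,N^{O(1)},\qquad \Lambda=1/(\eta\rho^2),$$
*where the implied constants are absolute.*

Appendix B.2 contains the proof. The main difficulty is to maximize the nonconcave function $G_t$ over a high-dimensional domain, and the next lemma does this.

**Lemma 3.** *Let $B$ be a box, $a\in\mathbb Q^d$ and $\varepsilon\in(0,1/4]$. Let $g=\sum_ic_ik(y_i,\cdot)$ be a finite sum with rational data and $\sum_i|c_i|\le1$. In time $2^{O(\varepsilon^{-1}\log^3(1/\varepsilon))}$ times a polynomial in the input length, one can list points of $B$ such that every $z\in B$ has a listed point $z'$ with*
$$\langle a,z'\rangle\ge\langle a,z\rangle\qquad\text{and}\qquad|g(z')-g(z)|\le50\varepsilon .$$

We outline the argument here and give it in full in Appendix B.1. Subsampling the centers $y_i$ would leave about $\varepsilon^{-2}$ directions to search, which is too many. Locally, however, the second-moment matrix of the centers has only $\tilde O(1/\varepsilon)$ eigenvalues above $\varepsilon$. Once we fix these directions and the norm of $z$, the function $g$ is *affine* in the remaining directions, up to error $\tilde O(\varepsilon)$. A first pass finds the slope of this affine function, and a second pass adds the slope as one more direction. Each pass is a dynamic program over the coordinates of the box.

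The guarantee extends to the choice of a decision. Let $\mathcal X$ be a compact convex set of diameter at most one. Let $(\ell_x)_{x\in\mathcal X}$ be box-ridge losses on a common domain, with worst-case risks $W(x)$.

**Corollary 4.** *Suppose that $x\mapsto\ell_x(z)$ is convex for every $z$, with subgradients of norm at most $G$. Then $\lceil G^2/\eta^2\rceil$ calls to Algorithm 1, each followed by one projected subgradient step, produce $\bar x$ with $W(\bar x)\le\inf_xW(x)+2\eta$.*

The proof is in Appendix B.3.

### 3.2 Worst-Case Probabilities

The next theorem shows that the exponent in Theorem 2 is necessary at every scale between a constant radius and the statistical radius $n^{-1/2}$.

**Theorem 5.** *Fix a rational $\vartheta\in[0,1]$. There is a constant $c>0$ such that the following problem is hard. The domain is a box, the loss is the indicator of a box inside it, and $c\,n^{-\vartheta}\le\rho^2\le n^{-\vartheta}/c$. Distinguish*
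$$W=1\qquad\text{from}\qquad W\le1-\frac{c}{n\rho^2}.$$

**Corollary 6.** *Under ETH, the worst-case risk of box-ridge losses cannot be approximated in time $2^{O(\eta^{-a}\rho^{-b})}N^{O(1)}$ if $a<1$ or $b<2$. For radii of order $n^{-1/2}$, approximation to a small constant accuracy is NP-hard.*

Both statements are proved in Appendix B.4. The reduction stores a quadratic form in $m\asymp n$ Boolean variables in the covariance of the sample. The adversary lowers its squared MMD by an amount of order $1/m$ if it places its mass on maximizers of this form. Accuracy $\eta$ in (1) resolves the squared MMD to about $\eta\rho^2$, so we can take $m\asymp\Lambda$.

The obstacle is that the squared MMD contains the term $\|\mu_Q\|^2$, which penalizes concentration. Concentrating on one maximizer costs a constant, far more than the gain of $1/m$. We therefore split each variable into two random shares. The resulting form has a family of nearly orthogonal maximizers, and spreading the mass over this family makes the penalty smaller than the gain.

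### 3.3 Worst-Case Means

One might suspect that the hardness comes from the discontinuity of the indicator. In fact, it persists for linear losses.

**Theorem 7.** *There is a constant $c>0$ such that the following problem is hard. The domain is a box, the loss is an affine function of the first coordinate, and $\rho\in[c,1]$. Given a rational $W_0$, distinguish $W\ge W_0$ from $W\le W_0-c/n$.*

The proof is in Appendix B.5. Thus the worst-case mean has no fully polynomial approximation scheme unless $\mathrm P=\mathrm{NP}$. Under ETH, the power of $\eta$ in Theorem 2 is optimal for this loss alone.

Hardness also passes from values to decisions. Take $\ell_x=x\ell+(1-x)v$ for $x\in[0,1]$, where $v$ is the midpoint of the gap. If the suboptimality of $x$ is less than a quarter of the gap, comparing $x$ with $1/2$ decides the instance.

### 3.4 Polytopes

Wasserstein DRO handles polytopes as easily as boxes. Our dynamic program uses the product structure of a box, and the last theorem shows that some such restriction is needed.

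**Theorem 8.** *There is a constant $c>0$ such that the following problem is NP-hard. The domain is $[-1,1]^d$, the sample is a single point, $\rho\in[1/2,1]$, and the loss is the indicator of a polytope given by linear inequalities. Distinguish $W=1$ from $W\le1-c$.*

The reason is again the term $\|\mu_Q\|^2$. A Wasserstein adversary moves mass to a *nearest* point of the polytope, which is a convex problem. An MMD adversary gains by spreading its mass, so it has to find *farthest* points. Appendix B.6 gives the argument.

## 4 Conclusion

We determined the complexity of DRO over Gaussian MMD balls for box-ridge losses. At a fixed radius and accuracy, the problem is solvable in time polynomial in the dimension. The running time must grow exponentially in $1/(\eta\rho^2)$ under ETH, and the problem is NP-hard at the radius $n^{-1/2}$ that gives dimension-free coverage. Unless $\mathrm P=\mathrm{NP}$, every polynomial-time surrogate therefore has constant error on some instances at this radius.

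The constants in our algorithm are large, and we do not propose it as a practical solver. Our lower bounds concern worst-case samples and leave room for efficient methods under distributional assumptions. Other kernels and other domains, such as Euclidean balls, remain to be classified.

## References

Arora, S., Barak, B., and Steurer, D. (2010). Subexponential algorithms for unique games and related problems. *FOCS*.

Bach, F., Lacoste-Julien, S., and Obozinski, G. (2012). On the equivalence between herding and conditional gradient algorithms. *ICML*.

Bertsimas, D. and Popescu, I. (2005). Optimal inequalities in probability theory: A convex optimization approach. *SIAM Journal on Optimization*.

Bodlaender, H. L., Gritzmann, P., Klee, V., and van Leeuwen, J. (1990). Computational complexity of norm-maximization. *Combinatorica*.

Dellaporta, C., Barp, A., and Briol, F.-X. (2026). MMD-DRO bridges distributional and contamination robustness. arXiv:2612.06064.

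Dinur, I. (2007). The PCP theorem by gap amplification. *Journal of the ACM*.

Fotakis, D., Lampis, M., and Paschos, V. Th. (2016). Sub-exponential approximation schemes for CSPs: From dense to almost sparse. *STACS*.

Gretton, A., Borgwardt, K. M., Rasch, M. J., Schölkopf, B., and Smola, A. (2012). A kernel two-sample test. *JMLR*.

Ibarra, O. H. and Kim, C. E. (1975). Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM*.

Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*.

Jaggi, M. (2013). Revisiting Frank–Wolfe: Projection-free sparse convex optimization. *ICML*.

Kuhn, D., Shafiee, S., and Wiesemann, W. (2024). Distributionally robust optimization. arXiv:2411.02549.

Lee, J. C. H., Li, J., Musco, C., Phillips, J. M., and Tai, W. M. (2021). Finding an approximate mode of a kernel density estimate. *ESA*.

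Luo, X., Musco, C., and Widdershoven, C. (2023). Dimensionality reduction for general KDE mode finding. *ICML*.

Mohajerin Esfahani, P. and Kuhn, D. (2018). Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations. *Mathematical Programming*.

Nemmour, Y., Kremer, H., Schölkopf, B., and Zhu, J.-J. (2022). Maximum mean discrepancy distributionally robust nonlinear chance-constrained optimization with finite-sample guarantee. arXiv:2204.11564.

Papadimitriou, C. H. and Yannakakis, M. (1991). Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*.

Pitowsky, I. (1991). Correlation polytopes: Their geometry and complexity. *Mathematical Programming*.

Staib, M. and Jegelka, S. (2019). Distributionally robust optimization and generalization in kernel methods. *NeurIPS*.

Zhu, J.-J., Jitkrittum, W., Diehl, M., and Schölkopf, B. (2021). Kernel distributionally robust optimization: Generalized duality theorem and stochastic approximation. *AISTATS*.

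Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## A Tools for the Lower Bounds

The first lemma turns a graph into a sample whose covariance has many nearly orthogonal maximizers.

**Lemma 9.** *There are constants $D,C_0\in\mathbb N$ and $\gamma\in(0,1]$ with the following property. From an instance of Lemma 1 one can compute, in polynomial time, a power of four $m=\Theta(|V|)$, a rational $\tau\in[1,2]$, and a multiset of $2Dm$ vectors in $\{\pm1\}^m$ that is closed under negation and spans $\mathbb R^m$. Let $w$ be uniform on this multiset, and put $\Gamma(s)=\mathbb E\langle w,s\rangle^2/m$. Then:*

1. *$\Gamma(s)\le2\|s\|^2/m$ for all $s\in\mathbb R^m$, and $\mathbb E\,\Gamma(w)\ge1$.*
2. *In the NO case, $\Gamma\le\tau-\gamma$ on $[-1,1]^m$.*
3. *In the YES case, there is a negation-invariant distribution $\pi$ on $\{\pm1\}^m$ such that $\Gamma\ge\tau$ on its support, and $\mathbb E\langle s,s'\rangle^2\le C_0m$ for independent $s,s'\sim\pi$.*

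*Proof.* Introduce sign variables $u_i,v_i$ for $i\in V$ and $y_e$ for $e\in E$. Add unused variables until their total number $m$ reaches the next power of four, and call the full vector $s$. For $e=\{i,j\}$, let $S_e=u_i+v_i+u_j+v_j$, and let $\Pi_e$ be the sum of the six pairwise products of these four variables. Define
$$q(s)=\sum_{e\in E}(2y_eS_e-\Pi_e).$$

On sign vectors, $\Pi_e=S_e^2/2-2$. The maximum of the $e$-th summand over $y_e$ is therefore $4$ if $|S_e|=2$, and $2$ if $|S_e|\in\{0,4\}$. Moreover, $|S_e|=2$ holds exactly when $u_iv_i\ne u_jv_j$. Hence the maximum of $q$ over sign vectors is $2|E|+2\,\mathrm{maxcut}$.

The form $q$ is a sum of $14|E|$ terms $\pm s_as_b$ with $a\ne b$, and each variable occurs in at most $8\Delta_0$ of them. Greedy edge coloring splits the terms into $D=16\Delta_0$ classes such that terms in one class share no variable and at least one class is empty.

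For each class, partition the coordinates into the pairs given by its terms and the remaining singletons. Assign distinct columns of the Sylvester–Hadamard matrix of order $m$ to these groups. Each row then defines a vector $w$. A singleton receives the entry in its column. For a term $\pm s_as_b$, the coordinate $w_a$ receives that entry, and $w_b=\pm w_a$ with the sign of the term. Include both $w$ and $-w$. The vectors of the empty class span $\mathbb R^m$.

The columns are orthogonal, so the average of $\langle w,s\rangle^2$ within one class equals
$$\sum_{\text{pairs}}(s_a\pm s_b)^2+\sum_{\text{singletons}}s_a^2\le2\|s\|^2 .$$
Averaging over the classes gives $m\Gamma(s)=\|s\|^2+2q(s)/D$. The matrix $\mathbb E\,ww^\top$ has unit diagonal, so $\mathbb E\,\Gamma(w)=\|\mathbb E\,ww^\top\|_F^2/m\ge1$. This proves item 1.

Set $\tau=1+4(|E|+c_*)/(Dm)$. In the NO case, $\Gamma\le\tau-4\gamma_0|V|/(Dm)$ on sign vectors, and by convexity on the whole cube. Since $m=O(|V|)$, item 2 follows.

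In the YES case, fix a maximum cut $x\in\{\pm1\}^V$. Draw the $u_i$ and the unused variables independently and uniformly, and set $v_i=x_iu_i$. Set $y_e=\mathrm{sign}(S_e)$ if $S_e\ne0$, and otherwise $y_e=u_i$ for a fixed endpoint $i$ of $e$. The resulting vector maximizes $q$, so $\Gamma\ge\tau$.

Every coordinate is an odd function of at most two of the independent signs. Hence the law $\pi$ is negation-invariant, and coordinates that share no sign are uncorrelated. Each coordinate shares a sign with at most $C_0=2\Delta_0+4$ coordinates. Therefore $\mathbb E\langle s,s'\rangle^2=\sum_{a,b}(\mathbb E\,s_as_b)^2\le C_0m$. ∎

In all reductions we assume that $m$ exceeds a sufficiently large constant, since smaller instances can be solved directly.

The second lemma isolates the part of the MMD that depends on $\Gamma$. Write points as $z=(t,x)$, where $t\in\mathbb R$ and $x$ has at least $m$ coordinates. Let $h_t(t')=e^{-(t-t')^2/2}$, an element of the Gaussian RKHS $\mathcal H_1$ on the line, and let $e(x)=e^{-\|x\|^2/2}$.

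**Lemma 10.** *Let $\alpha\in(0,1]$ and $u=e^{-\alpha^2/2}$. Let $P$ be the law of $(t,\alpha w/\sqrt m,0)$, where $t$ is independent of $w$, and put $\bar h=\mathbb E_Ph_t$. Define*
$$k^\perp(z,z')=h_t(t')\,e(x)\,e(x')\big(e^{\langle x,x'\rangle}-1\big),\qquad F=\mathbb E_{z'\sim P}\,k^\perp(\cdot,z'),$$
$$g_Q=\mathbb E_Q[e(x)h_t]-u\bar h\in\mathcal H_1,\qquad \mathcal E(Q)=\mathbb E_{Q\otimes Q}\,k^\perp .$$
*Then $\mathcal E(Q)\ge0$, $\ \|F\|^2=\mathbb E_PF$, and*
$$\mathrm{MMD}(Q,P)^2=\|g_Q\|^2+\|F\|^2-2\,\mathbb E_QF+\mathcal E(Q).\tag{2}$$
*If the first $m$ coordinates of $x$ equal $\beta s/\sqrt m$, with $\beta\in(0,1]$ and $s\in[-1,1]^m$, then*
$$u\,e(x)\,\bar h(t)\,\frac{\alpha^2\beta^2}{m}\,\Gamma(s)\ \le\ 2F(t,x)\ \le\ (1+\alpha^2)\,\bar h(t)\,\frac{\alpha^2\beta^2}{m}\,\Gamma(s).\tag{3}$$

*Proof.* Let $\Pi$ be the orthogonal projection onto the closed span of the functions $k((t,0),\cdot)$. The map $k((t,0),\cdot)\mapsto h_t$ identifies this span isometrically with $\mathcal H_1$. Since $k((t,x),(t',0))=e(x)h_t(t')$, we have $\Pi k((t,x),\cdot)=e(x)k((t,0),\cdot)$.

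It follows that $\|\Pi(\mu_Q-\mu_P)\|=\|g_Q\|$, and that $k^\perp$ is the kernel of the orthogonal complement. Thus $F=(I-\Pi)\mu_P$ and $\mathcal E(Q)=\|(I-\Pi)\mu_Q\|^2$. Pythagoras' theorem gives (2).

By the symmetry of $w$,
$$F(t,x)=u\,e(x)\,\bar h(t)\,\mathbb E[\cosh Y-1],\qquad Y=\alpha\beta\langle w,s\rangle/m .$$
Here $|Y|\le\alpha$ and $\mathbb EY^2=\alpha^2\beta^2\Gamma(s)/m$. Now (3) follows from $y^2\le2(\cosh y-1)\le y^2(1+y^2)$ for $|y|\le1$. ∎

## B Proofs

### B.1 Proof of Lemma 3

For a finite family $U$ of vectors, call $x'$ a *$(U,\delta)$-twin* of $x$ if
$$\big|\|x'\|^2-\|x\|^2\big|\le\delta\qquad\text{and}\qquad|\langle u,x'-x\rangle|\le\delta\quad\text{for all }u\in U .$$

**Lemma 11.** *Let $R\ge1$ and $K\ge2$ be integers, and let $\delta\in(0,1]$. Let $U$ consist of at most $K$ rational vectors with $\sum_{u\in U}\|u\|^2\le20R^2$. Given a box $B$ and a vector $a$, one can list points of $B$ such that every $x\in B$ with $\|x\|\le R$ has a listed $(U,\delta)$-twin $x'$ with $\langle a,x'\rangle\ge\langle a,x\rangle$. The time is $(KR/\delta)^{O(K)}$ times a fixed polynomial in the input length.*

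*Proof.* Intersect each side of $B$ with $[-R,R]$, and return the empty list if an intersection is empty. Place a grid on each resulting interval, consisting of its endpoints and the multiples of $1/\lceil10Rd/\delta\rceil$ inside it.

Round each coordinate of $x$ to an adjacent grid point, upwards if $a_j\ge0$ and downwards otherwise. The result $\bar x$ satisfies $\langle a,\bar x\rangle\ge\langle a,x\rangle$ and $\|\bar x-x\|\le\delta/(10R)$. Since $\|u\|\le5R$ for $u\in U$, it is a $(U,\delta/2)$-twin of $x$.

Arrange the coordinates as the leaves of a binary tree with $H=\lceil\log_2d\rceil+1$ levels. For a node with coordinate set $S$ and a grid vector $y$ indexed by $S$, define
$$M(y)=\sum_{j\in S}\Big(y_j^2+\frac1d+\sum_{u\in U}u_j^2\Big),\qquad p_u(y)=\sum_{j\in S}u_jy_j .$$
These statistics are additive under concatenation. They satisfy $|p_u|\le M/2$ and $1/d\le M\le22dR^2$.

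Put $\kappa=\delta/(100R^2H)$. The *signature* of $y$ consists of the integer $i$ with $(1+\kappa)^i\le M(y)<(1+\kappa)^{i+1}$, together with the integers $\lfloor p_u(y)/(\kappa(1+\kappa)^i)\rfloor$ for $u\in U$. If $y'$ has the same signature as $y$, then each of their statistics differs by at most $\kappa M(y)$.

Process the tree from the leaves upwards. The candidates at a leaf are its grid points. The candidates at an inner node are all concatenations of vectors kept at its two children. For each signature, keep one candidate that maximizes $\sum_{j\in S}a_jy_j$. Output the vectors kept at the root.

We claim that a node whose subtree has at most $h$ levels keeps a vector whose objective is at least that of $\bar x_S$, and whose statistics differ from those of $\bar x_S$ by at most
$$\big((1+\kappa)^h-1\big)M(\bar x_S).$$
Indeed, the node has a candidate $y$ with the required objective and with errors at most $((1+\kappa)^{h-1}-1)M(\bar x_S)$. At a leaf this is $\bar x_S$ itself, and at an inner node it exists by induction and additivity. In particular, $M(y)\le(1+\kappa)^{h-1}M(\bar x_S)$. Passing to the kept vector with the same signature adds an error of at most $\kappa M(y)$, which proves the claim.

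At the root, $M(\bar x)\le23R^2$, so the errors are at most $2\kappa H\cdot23R^2\le\delta/2$. Differences of $M$ are differences of squared norms. Hence the kept vector is a $(U,\delta)$-twin of $x$.

There are $O(\kappa^{-1}\log(2dR))\cdot(2/\kappa+2)^K$ signatures, and an inner node has at most the square of this number of candidates. The inequality $H^K\le K^Ke^H=K^K\cdot O(d^2)$ gives the stated running time. ∎

**Construction of the list.** Let $R=\lceil\sqrt{2\ln(1/\varepsilon)}\rceil$ and $\delta=\varepsilon/(5R^2)$. The *anchors* are the centers $y_i$ together with one maximizer $y_0$ of $\langle a,\cdot\rangle$ over $B$. For each anchor, translate it to the origin and proceed as follows.

Let $I=\{i\ge1:\|y_i\|\le3R\}$, and define
$$g_I=\sum_{i\in I}c_ik(y_i,\cdot),\qquad \Sigma=\sum_{i\in I}|c_i|\,y_iy_i^\top .$$
Then $\operatorname{tr}\Sigma\le9R^2$. Compute an approximate eigendecomposition, and keep the eigenvectors with eigenvalue above $\varepsilon/(2R^2)$, each scaled by the square root of its eigenvalue. In polynomial time this gives a family $U$ of rational vectors with
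$$|U|\le\frac{20R^4}{\varepsilon},\qquad\sum_{u\in U}\|u\|^2\le10R^2,\qquad\Sigma\preceq\sum_{u\in U}uu^\top+\frac{\varepsilon}{R^2}\,\mathrm{Id}.\tag{4}$$

Apply Lemma 11 to $U$. For each listed point $x_1$, form
$$v=\sum_{i\in I}c_i\,k(y_i,x_1)\,y_i ,$$
and round it to a rational $\tilde v$ with $\|\tilde v-v\|\le\varepsilon/(3R)$. Since $\|v\|\le3R$, we have $\|\tilde v\|^2\le10R^2$. Apply Lemma 11 again, now to $U\cup\{\tilde v\}$.

The output is the union of these second lists, translated back. The running time follows from $|U|=O(\varepsilon^{-1}\log^2(1/\varepsilon))$.

**Correctness.** Fix $z\in B$. If $z$ lies within distance $R$ of an anchor, let $x=z$. Otherwise, let $x$ be the first point on the segment from $z$ to $y_0$ that lies within distance $R$ of an anchor. In the second case, both $z$ and $x$ have distance at least $R$ from every center, so $|g(z)|,|g(x)|\le\varepsilon$. In both cases,
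$$x\in B,\qquad\langle a,x\rangle\ge\langle a,z\rangle,\qquad|g(x)-g(z)|\le2\varepsilon .$$
We now work with an anchor within distance $R$ of $x$ as the origin.

Let $D_i(x)=\|x-y_i\|^2/2$, and write $\|f\|_c^2=\sum_{i\in I}|c_i|f_i^2$. Any $(U,\delta)$-twin $x'$ of $x$ satisfies $\|x'\|\le2R$ and $\|x'-x\|\le3R$. By (4),
$$(x'-x)^\top\Sigma(x'-x)\le|U|\delta^2+9\varepsilon\le10\varepsilon .$$
Since $D_i(x')-D_i(x)=\frac12(\|x'\|^2-\|x\|^2)-\langle y_i,x'-x\rangle$, we obtain
$$\|D(x')-D(x)\|_c\le\delta/2+\sqrt{10\varepsilon}\le4\sqrt\varepsilon .\tag{5}$$

Let $x_1$ be a twin of $x$ in the first list. Let $x_2$ be a twin of $x$ in the second list built from $x_1$, with $\langle a,x_2\rangle\ge\langle a,x\rangle$. Expand $g_I=\sum_{i\in I}c_ie^{-D_i}$ at $x_2$ and at $x$ around $D(x_1)$, and subtract. The function $e^{-y}$ has second derivative at most one on $[0,\infty)$, so
$$g_I(x_2)-g_I(x)=\langle v,x_2-x\rangle-\tfrac12g_I(x_1)\big(\|x_2\|^2-\|x\|^2\big)+r,$$
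where, by (5),
$$|r|\le\tfrac12\|D(x_2)-D(x_1)\|_c^2+\tfrac12\|D(x)-D(x_1)\|_c^2\le32\varepsilon+8\varepsilon .$$
The first two terms have total magnitude at most $(\delta+\varepsilon)+\delta/2\le2\varepsilon$.

Finally, $|g-g_I|\le\varepsilon$ on the ball of radius $2R$, because the omitted centers have distance more than $R$ from it. Altogether, $|g(x_2)-g(z)|\le(2+2+2+40)\varepsilon\le50\varepsilon$. ∎

### B.2 Proof of Theorem 2

The function $\psi$ is convex and nondecreasing, and it vanishes on $(-\infty,1]$. It satisfies $\psi(s)\ge(s-1)_+-\eta/4$. Its derivative takes values in $[0,1]$ and is $(2/\eta)$-Lipschitz.

Hence $\Phi(Q)=\mathbb E_Q\ell-\psi(\sigma(Q))$ is concave, and it equals $\mathbb E_Q\ell$ for feasible $Q$. Its derivative at $Q_t$ in the direction $Q-Q_t$ is $\mathbb E_QG_t-\mathbb E_{Q_t}G_t$. Therefore
$$W-\Phi(Q_t)\le\sup_{\mathcal Z}G_t-\mathbb E_{Q_t}G_t .\tag{6}$$

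The coefficients of $g_t$ have absolute sum at most one, so Lemma 3 applies. Given $z\in\mathcal Z$, choose a piece $j$ that attains $\ell(z)$. The list for this piece contains a point $z'$ with $\ell(z')\ge\ell(z)$ and $g_t(z')\ge g_t(z)-50\varepsilon$. Thus the best listed point is within $200\varepsilon/\rho^2=\eta/8$ of $\sup G_t$.

In finite precision, we round the factor $\psi'(\sigma(Q_t))$ within $[0,1]$ so that $G_t$ changes by at most $\eta/32$ everywhere. We also evaluate the listed points to accuracy $\eta/32$. Then
$$G_t(\hat z_t)\ge\sup_{\mathcal Z}G_t-\eta/4 .\tag{7}$$

Along the segment from $Q_t$ to $\delta_{\hat z_t}$, the first two derivatives of $\sigma$ are bounded in magnitude by $4/\rho^2$. The derivative of $\Phi$ along this segment is therefore Lipschitz with constant
$$\frac{32}{\eta\rho^4}+\frac{4}{\rho^2}\le\frac{36}{\eta\rho^4}.$$
Together with (6), (7) and the choice of $\omega$, this gives
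$$W-\Phi(Q_{t+1})\le(1-\omega)\big(W-\Phi(Q_t)\big)+\omega\Big(\frac\eta4+\frac\eta8\Big).$$
Since $W-\Phi(Q_0)\le1$, we conclude that $W-\Phi(Q_T)\le e^{-\omega T}+3\eta/8\le\eta/2$.

The output is feasible because $\sigma(\hat Q)=\sigma(Q_T)/\bar\sigma^2\le1$. Since $0\le\ell\le1$,
$$\mathbb E_{\hat Q}\ell\ge\mathbb E_{Q_T}\ell-(\bar\sigma-1)\ge\Phi(Q_T)-\eta/2\ge W-\eta .$$

The algorithm calls Lemma 3 at most $JT$ times, with $O(n+T)$ centers, where $T=\Lambda^{O(1)}$ and $\varepsilon=\Theta(1/\Lambda)$. Every coordinate of every new point is an input coordinate plus a multiple of one fixed grid spacing. Hence all bit lengths remain polynomial in $N$ and $\Lambda$, and the running time follows. ∎

### B.3 Proof of Corollary 4

Let $\hat Q_i$ be the output of Algorithm 1 for $\ell_{x_i}$. Run projected online gradient descent on the functions $x\mapsto\mathbb E_{\hat Q_i}\ell_x$ for $M=\lceil G^2/\eta^2\rceil$ rounds, with step size $1/(G\sqrt M)$. Its regret is at most $G\sqrt M\le\eta M$ (Zinkevich, 2003).

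The function $W(\cdot)$ is convex and every $\hat Q_i$ is feasible. So the average iterate $\bar x$ satisfies, for all $x\in\mathcal X$,
$$W(\bar x)\le\eta+\frac1M\sum_i\mathbb E_{\hat Q_i}\ell_{x_i}\le2\eta+\frac1M\sum_i\mathbb E_{\hat Q_i}\ell_x\le2\eta+W(x).\qquad∎$$

### B.4 Proof of Theorem 5 and Corollary 6

**The instance.** Apply Lemma 9. Fix rational constants $\alpha,\beta>0$ with
$$\alpha^2\le\frac{\gamma}{16},\qquad\beta^2\le\frac{\gamma\alpha^2}{16C_0}.$$
Let $r\in[m^{-1/2},1]$ be the smallest integer power of two that is at least $m^{-\vartheta/2}$, and put $\Delta=\alpha r/2$. Choose a rational $b>0$ with $\alpha^2-1/m\le\Delta^2+\beta^2+b^2\le\alpha^2$. Writing $[\pm y]=[-y,y]$, define
$$\mathcal Z=[0,\Delta]\times\Big[\pm\frac{\alpha}{\sqrt m}\Big]^m\times\Big[\pm\frac bm\Big]^{m^2},\qquad B=\{\Delta\}\times\Big[\pm\frac{\beta}{\sqrt m}\Big]^m\times\Big[\pm\frac bm\Big]^{m^2}.$$
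The loss is the indicator of $B$. The sample consists of the $n=2Dm$ points $(0,\alpha w/\sqrt m,0)$.

Lemma 10 applies with $\bar h=h_0$. Put
$$\kappa=e^{-\Delta^2/2},\qquad v=e^{-(\beta^2+b^2)/2},\qquad\lambda=\frac{\alpha^2\beta^2}{m},$$
$$A=v^2(1-\kappa^2)+\|F\|^2-\lambda\tau .$$
Note that $u\le\kappa v\le u+1/m$. The number $A$ is an explicit sum of exponentials, so in polynomial time we can find a rational $\rho$ with
$$A+\gamma\lambda/4\le\rho^2\le A+\gamma\lambda/2 .$$

We first check the size of $\rho$. By (3), applied with $\alpha$ in place of $\beta$, and by item 1 of Lemma 9,
$$0\le2F\le\frac1m\ \text{ on }\mathcal Z,\qquad\|F\|^2=\mathbb E_PF\ge\frac{\alpha^4}{4m}\ge\lambda\tau .$$
Also $\Delta^2/4\le v^2(1-\kappa^2)\le\Delta^2$. Hence $\alpha^2r^2/16\le\rho^2\le r^2$.

**YES case.** Let $Q$ be the law of $(\Delta,\beta s/\sqrt m,b\xi/m)$, where $s\sim\pi$ and $\xi$ is an independent uniform sign vector. This distribution is supported on $B$, and $e(x)=v$ on its support. Therefore
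$$\|g_Q\|^2=\|vh_\Delta-uh_0\|^2=v^2(1-\kappa^2)+(\kappa v-u)^2\le v^2(1-\kappa^2)+m^{-2}.$$
By (3), $2\,\mathbb E_QF\ge u^2\lambda\tau\ge\lambda(\tau-\gamma/8)$.

For two independent draws from $Q$, the variable $Y=\langle x,x'\rangle$ is symmetric and bounded by one. Thus
$$\mathcal E(Q)\le\mathbb E[\cosh Y-1]\le\mathbb EY^2\le\frac{C_0\beta^4}{m}+\frac1{m^2}\le\frac{\gamma\lambda}{16}+\frac1{m^2}.$$
For large $m$, identity (2) gives $\mathrm{MMD}(Q,P)^2\le A+\gamma\lambda/4$. So $Q$ is feasible and $W=1$.

**NO case.** Let $Q$ be feasible, with $Q(B)=1-\delta$. The function
$$\phi=\frac{h_\Delta-\kappa h_0}{\sqrt{1-\kappa^2}}$$
has unit norm in $\mathcal H_1$. It vanishes at $0$, is nonnegative on $[0,\Delta]$, and equals $\sqrt{1-\kappa^2}$ at $\Delta$. Since $e(x)\ge v$ on $B$,
$$\|g_Q\|\ge\langle g_Q,\phi\rangle=\mathbb E_Q[e(x)\phi(t)]\ge(1-\delta)\,v\sqrt{1-\kappa^2}.$$
It follows that $\|g_Q\|^2\ge v^2(1-\kappa^2)-\delta r^2$.

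By (3), $2F\le\lambda(\tau-7\gamma/8)$ on $B$. Elsewhere on $\mathcal Z$, we have $2F\le1/m\le r^2$. Inserting these bounds and $\mathcal E(Q)\ge0$ into (2) gives
$$A+\frac{\gamma\lambda}{2}\ge\rho^2\ge A+\frac{7\gamma\lambda}{8}-2\delta r^2 .$$
Hence $\delta\ge\gamma\lambda/(6r^2)\ge c/(n\rho^2)$ for a constant $c>0$.

The instance has $n=\Theta(|V|)$ and $N=n^{O(1)}$, so Theorem 5 follows from Lemma 1.

For Corollary 6, take $\eta=c/(3n\rho^2)$. The choice $\vartheta=0$ gives $\rho\asymp1$ and $1/\eta\asymp n$, which rules out $a<1$. The choice $\vartheta=1$ gives $\eta\asymp1$ and $1/\rho^2\asymp n$, which rules out $b<2$ and proves the last statement. ∎

### B.5 Proof of Theorem 7

We first construct a dual certificate for a two-dimensional problem in the variables $t$ and $v=e(x)$. It will force most of the adversary's mass to $x=0$, and a small fraction $\theta$ to vertices of the box.

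**Lemma 12.** *There is a rational $L\in(0,1/2]$ with the following property. For every $p\in(0,1/7)$ and every $u<1$ sufficiently close to one, there is $\theta\in(0,7p)$ such that*
$$g=(1-\theta)h_0+\theta u\,h_L-u\big((1-p)h_0+p\,h_{-L}\big)$$
*satisfies $g'(0)>0$, and the function*
$$S(t,v)=v\,g(t)-g(0)-g'(0)\,t$$
*is nonnegative on $[-L,L]\times[u,1]$ and vanishes exactly at $(0,1)$ and $(L,u)$.*

*Proof.* Define $\theta$ by the equation $S(L,u)=0$, which is affine in $\theta$ with coefficients continuous in $u$. With $\kappa=e^{-L^2/2}$, the equation at $u=1$ reads
$$\theta\,(2-2\kappa-L^2\kappa)=p\,(\kappa^4-2\kappa+1+L^2\kappa).$$
As $L\to0$, the two brackets are $L^4/4+O(L^6)$ and $5L^4/4+O(L^6)$. So the solution at $u=1$ is $\theta=p\chi$, where $\chi\to5$. The corresponding function is $p\bar g$, with
$$\bar g=\chi(h_L-h_0)+(h_0-h_{-L}).$$

As $L\to0$, the function $\bar g/L$ converges to $6te^{-t^2/2}$, uniformly together with its first three derivatives. The third derivative of the limit at zero is $-18$. Fix $L$ so small that $\chi\in(4,6)$ and $\bar g'''\le-6L$ on $[-L,L]$.

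By the choice of $\chi$, the tangent to $\bar g$ at zero interpolates $\bar g$ at the nodes $0,0,L$. The Hermite remainder formula therefore gives
$$\bar g(t)-\bar g(0)-\bar g'(0)t\ge L\,t^2(L-t)\qquad\text{on }[-L,L].\tag{8}$$
In particular, $\bar g''(0)>0$ and $\bar g'(L)<\bar g'(0)$. Direct evaluation gives
$$\bar g(0)=-(\chi-1)(1-\kappa)<0,\qquad\bar g(L)=\chi(1-\kappa)+\kappa-\kappa^4>0,$$
and $\bar g'(0)=(\chi+1)L\kappa>0$.

Now let $u\uparrow1$. Then $\theta\to p\chi$ and $g\to p\bar g$ in $C^2[-L,L]$. For $u$ close to one, we have $g'(0)>0$ and the following three statements.

- On a fixed neighborhood of $0$, the function $g$ is negative and strictly convex. There $S(t,v)\ge S(t,1)\ge0$, and $S$ vanishes only at $(0,1)$.
- On a fixed neighborhood of $L$, the function $g$ is positive and $S(\cdot,u)$ is strictly decreasing. There $S(t,v)\ge S(t,u)\ge0$, and $S$ vanishes only at $(L,u)$.
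- For all other $t$, we have $S>0$ by (8) and uniform convergence. ∎

**The instance.** Apply Lemma 9, and take $L$ from Lemma 12. Let $p$ be the reciprocal of an integer, with $7pC_0\le\gamma/16$. Fix a rational $\alpha>0$ so small that $\alpha^2\le\gamma/16$ and Lemma 12 applies to $u=e^{-\alpha^2/2}$. The resulting $\theta$, $g$ and $S$ do not depend on the graph.

Let $\mathcal Z=[-L,L]\times[\pm\alpha/\sqrt m]^m$ and $\ell(t,x)=(t+L)/(2L)$. For each $w$, the sample contains $1/p-1$ copies of $(0,\alpha w/\sqrt m)$ and one copy of $(-L,\alpha w/\sqrt m)$. Thus $n=\Theta(m)$.

Lemma 10 applies with $\bar h=(1-p)h_0+ph_{-L}$, and $\bar h(L)\ge e^{-2L^2}\ge1/2$. Put
$$\lambda=\frac{\theta\,\bar h(L)\,\alpha^4}{m},\qquad A=\|g\|^2+\|F\|^2-\lambda\tau .$$
Compute a rational $\rho$ with $A+\gamma\lambda/4\le\rho^2\le A+\gamma\lambda/2$. Then $\rho^2=\|g\|^2+O(1/m)$, and $0<\|g\|\le1-u+2\theta+2p<1/2$. So $\rho\in[c,1]$ for large $m$.

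**YES case.** Let $Q$ put mass $1-\theta$ at the origin and mass $\theta$ on the law of $(L,\alpha s/\sqrt m)$ with $s\sim\pi$. Then $g_Q=g$. As in Appendix B.4,
$$2\,\mathbb E_QF\ge u^2\lambda\tau\ge\lambda(\tau-\gamma/8),\qquad\mathcal E(Q)\le\frac{\theta^2C_0\alpha^4}{m}\le\frac{\gamma\lambda}{8}.$$
By (2), $Q$ is feasible. It has $\mathbb E_Qt=\theta L$.

**NO case.** Let $Q$ be feasible, and suppose that $\mathbb E_Qt\ge\theta L-1/m$. Since $S(0,1)=S(L,u)=0$,
$$\langle g,g_Q-g\rangle=\mathbb E_QS(t,e(x))+g'(0)(\mathbb E_Qt-\theta L).$$
Combine this with $\|g_Q\|^2\ge\|g\|^2+2\langle g,g_Q-g\rangle$, with (2), and with the upper bound on $\rho^2$. The result is
$$2\,\mathbb E_QS+2g'(0)(\mathbb E_Qt-\theta L)\le2\,\mathbb E_QF-\lambda(\tau-\gamma/2).\tag{9}$$
The right side is $O(1/m)$ and $S\ge0$. Hence both $\mathbb E_QS$ and $|\mathbb E_Qt-\theta L|$ are $O(1/m)$.

Define the continuous function
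$$\Psi(t,v)=\bar h(t)\min\{1,\ 64\alpha^{-2}\ln(1/v)\},$$
which does not depend on the graph. For $x=\alpha s/\sqrt m$, items 1 and 2 of Lemma 9 give
$$(1+\alpha^2)\Gamma(s)\le\min\{\tau-7\gamma/8,\ 8\alpha^{-2}\ln(1/e(x))\}.$$
Since $\tau-7\gamma/8\ge1/8$, inequality (3) yields
$$2F(t,x)\le\frac{\alpha^4}{m}\Big(\tau-\frac{7\gamma}{8}\Big)\Psi(t,e(x)).\tag{10}$$

By Lemma 12, the only law on $[-L,L]\times[u,1]$ with $\mathbb ES=0$ and $\mathbb Et=\theta L$ is $(1-\theta)\delta_{(0,1)}+\theta\delta_{(L,u)}$. Under this law, $\mathbb E\Psi=\theta\bar h(L)$. The set of laws on the rectangle is weakly compact, so $\mathbb E_Q\Psi=\theta\bar h(L)+o(1)$ as $m\to\infty$, uniformly over the graphs and distributions under consideration.

For large $m$, inequality (10) now gives $2\,\mathbb E_QF\le\lambda(\tau-3\gamma/4)$. Then (9) gives $\mathbb E_Qt\le\theta L-\gamma\lambda/(8g'(0))$. Every feasible $Q$ therefore satisfies
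$$\mathbb E_Qt\le\theta L-\min\Big\{\frac1m,\ \frac{\gamma\lambda}{8g'(0)}\Big\}.$$

The two cases differ by $\Omega(1/n)$. The constant $\theta$ is an explicit ratio of sums of exponentials, so a suitable rational threshold $W_0$ can be computed in polynomial time. The theorem follows from Lemma 1. ∎

### B.6 Proof of Theorem 8

Let $w_1,\dots,w_{2Dm}$ be the vectors of Lemma 9. Fix a rational $\alpha>0$ with $\nu:=2D\alpha^2\le\gamma/40$. In dimension $d=1+2Dm$, take the single sample point $(1,0)$ and the set
$$C=\Big\{(0,x):\ x=\frac{\alpha}{m}\big(\langle w_i,s\rangle\big)_{i\le2Dm},\ s\in[-1,1]^m\Big\}.$$
The map $s\mapsto x$ is injective, so linear inequalities describing $C$ can be computed in polynomial time. The set $C$ is symmetric about the origin. Its largest squared norm is
$$R^2=\nu\max_{[-1,1]^m}\Gamma\le2\nu\le1/20,$$
so $C\subset[-1,1]^d$.

Put $\kappa=e^{-1/2}$ and $f(y)=1+e^{-y}-2\kappa e^{-y/2}$. On $[0,1/4]$ we have $0.7\le f\le0.8$ and $f'\le-1/5$.

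Let $Q$ be supported on $C$, and put $v=\mathbb E_Qe(x)$. Then $v\ge e^{-R^2/2}\ge\kappa$, and $\|\mu_Q\|\ge\langle\mu_Q,k(0,\cdot)\rangle=v$. Therefore
$$\mathrm{MMD}(Q,P)^2=\|\mu_Q\|^2-2\kappa v+1\ge v^2-2\kappa v+1\ge f(R^2).$$
If $Q$ is uniform on two antipodal points of $C$ with norm $R$, then $\|\mu_Q\|^2=e^{-R^2}\cosh(R^2)$. In that case $\mathrm{MMD}(Q,P)^2\le f(R^2)+R^4$.

Choose a rational $\rho$ with
$$f(\nu\tau)+\frac{\nu\gamma}{10}\le\rho^2\le f(\nu\tau)+\frac{\nu\gamma}{8}.$$
This radius lies in $[1/2,1]$.

In the YES case, $R^2\ge\nu\tau$ and $R^4\le4\nu^2\le\nu\gamma/10$. The two-point distribution is feasible, so $W=1$.

In the NO case, $R^2\le\nu(\tau-\gamma)$. Every distribution on $C$ then has squared MMD at least $f(\nu\tau)+\nu\gamma/5$ from $P$, and hence MMD at least $\rho+\nu\gamma/40$. Let $Q$ be feasible with $Q(C)=1-\delta>0$. Conditioning on $C$ moves $Q$ by at most $\sqrt2\,\delta$ in MMD, so $\sqrt2\,\delta\ge\nu\gamma/40$. Thus $W\le1-\nu\gamma/60$, and the theorem follows from Lemma 1. ∎
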